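\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Power-Imbalance Allocation Control with Delayed Monotone Actuators:\\
A Sharp Gain Bound and a Domain of Attraction for Lossless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Power-Imbalance Allocation Control} (PIAC) is known to be locally asymptotically stable when its commands are executed instantly. We let each unit have its own delay and its own linear time-invariant actuator with a nondecreasing step response. The costs are strictly convex, possibly nonsmooth, and subject to capacity limits. The network is lossless, with constant voltages, constant loads strictly within the total capacity, instantaneous droop, and inertia and droop coefficients known to the coordinator. Let $k$ be the gain and let $T$ bound the dispatch-weighted mean response time of the units. We prove that if $kT<\pi/2$, the equation of the controller converges to the optimal dispatch from every bounded continuous initial history. The constant $\pi/2$ cannot be increased for this class of actuators. If the optimal power flow has line angles below $\pi/2$, the nonlinear closed loop is asymptotically stable, with an explicit inner estimate of its domain of attraction. Convergence is exponential when the actuator responses have exponential tails. The proof rests on a new integral inequality for sums of different monotone nonlinearities passed through different delay kernels.
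\end{abstract}

\section{Introduction}

Frequency regulation is increasingly shared between units of very different speeds, from batteries to steam turbines. Primary control stabilizes the frequency after a change of load. Secondary control then returns it to the nominal value, preferably at the lowest cost. Since economic dispatch shifts the effort between fast and slow units as the imbalance changes, the secondary loop is nonlinear even when every actuator is linear.

Xi, Dubbeldam, Lin and van Schuppen \cite{Xi} proposed \emph{Power-Imbalance Allocation Control} (PIAC), in which a coordinator estimates the imbalance and dispatches the estimate. Their stability theorem \cite[Theorem 2]{Xi} shows that the equilibrium of the nonlinear lossless network is locally asymptotically stable, for ideal actuators and twice differentiable costs with positive second derivative. They leave the size of the domain of attraction undetermined, and they name delays and actuator dynamics as open problems. They also observe that the gain $k$ must be limited by the response time of the devices, but do not quantify the limit.

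We keep their network model: no losses, constant voltages and loads, instantaneous droop, and known inertia and droop coefficients. Each secondary command now passes through a delay and a linear time-invariant actuator with a nondecreasing step response. The costs need only be strictly convex, with a solvable dispatch problem and an imbalance strictly within the total capacity. Let $T$ bound the dispatch-weighted mean response time; the mean response time of the slowest unit is always such a bound. We show that the limit on the gain is
\[
kT<\pi/2 .
\]
Under this condition the equation of the controller converges \emph{globally}, and no larger constant works for all such actuators (Theorem~\ref{thm1}). If the optimal power flow has line angles below $\pi/2$, the network converges from an explicit domain (Theorem~\ref{thm2}). Both convergences are exponential if the actuator responses have exponential tails. The stability theorem of \cite{Xi} is contained in the special case of ideal actuators. We do not claim global convergence of the network.

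Section~\ref{s2} gives the model, and Section~\ref{s3} states the problems and reviews related results. Section~\ref{s4} treats the controller and Section~\ref{s5} the closed loop. Section~\ref{s6} contains two examples, and Section~\ref{s7} concludes.

\section{The model}\label{s2}

The network is a connected graph $(\V,\mathcal E)$ with line weights $B_{ij}=B_{ji}>0$, and $B_{ij}=0$ if there is no line. Its nodes are machines $\V_M$, frequency dependent devices $\V_F$ and passive loads $\V_P$. Put $\V_D=\V_M\cup\V_F$. The units of secondary control form a nonempty set $\V_K\subseteq\V_D$. With $\theta_{ij}=\theta_i-\theta_j$, the equations are
\begin{subequations}\label{model}
\begin{align}
\dot\theta_i&=\omega_i, && i\in\V_D,\\
M_i\dot\omega_i+D_i\omega_i&=P_i-\sum_{j}B_{ij}\sin\theta_{ij}+p_i, && i\in\V_D,\label{swing}\\
0&=P_i-\sum_{j}B_{ij}\sin\theta_{ij}, && i\in\V_P.\label{passive}
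\end{align}
\end{subequations}
Here $D_i>0$ on $\V_D$, $M_i>0$ on $\V_M$, and $M_i=0$ on $\V_F$. The injections $P_i$ are constant, and $P_s=\sum_{i\in\V}P_i$ is the imbalance. The power delivered by unit $i$ is $p_i$, with $p_i=0$ for $i\notin\V_K$. In \cite{Xi} it equals the command $u_i$. We assume instead the following.

\begin{assumption}\label{a1}
For each $i\in\V_K$ there is a probability measure $\mu_i$ on $[0,\infty)$ with finite mean $m_i$ such that
\[
p_i(t)=(\mu_i*u_i)(t)=\int u_i(t-s)\,\mu_i(ds).
\]
\end{assumption}

The step response of unit $i$ is $F_i(t)=\mu_i([0,t])$, and $m_i=\int_0^\infty(1-F_i)\,dt$ is its \emph{mean response time}. For a dead time followed by a cascade of first-order lags, $m_i$ is the dead time plus the sum of the time constants. An ideal actuator has $\mu_i=\delta_0$.

\section{Secondary frequency control with delayed actuators}\label{s3}

\subsection{Problem formulation}

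From now on, sums over $i$ without a stated range run over $\V_K$. Unit $i$ has a closed interval $\U_i$ of admissible commands, which may be unbounded, and a cost $J_i:\U_i\to\R$. Let $\U=\sum_i\U_i$. For a total $v\in\U$, the economic power dispatch problem is
\begin{equation}\label{dispatch}
\min_{u_i\in\U_i}\ \sum_i J_i(u_i)\qquad\text{subject to}\qquad \sum_i u_i=v .
\end{equation}

\begin{assumption}\label{a2}
Each $J_i$ is continuous and strictly convex, problem \eqref{dispatch} has a minimizer for every $v\in\U$, and $-P_s$ is an interior point of $\U$.
\end{assumption}

We denote the unique minimizer by $(d_i(v))_{i\in\V_K}$. For $v\notin\U$ we set $d_i(v)=d_i(\Pi v)$, where $\Pi v$ is the nearest point of $\U$. The optimal inputs are $u_i^*=d_i(-P_s)$, with $u_i^*=0$ for $i\notin\V_K$.

Assumption~\ref{a2} covers the setting of \cite{Xi}, where $\U_i=\R$, $J_i''>0$, and an optimal dispatch exists. Indeed, the ranges of the $J_i'$ then intersect in a nonempty open interval. At each end of this interval one of the increasing functions $(J_i')^{-1}$ diverges, so their sum maps the interval onto $\R$.

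\begin{assumption}\label{a3}
The number $T>0$ satisfies
\[
\sum_i m_i\,|d_i(v)-u_i^*|\le T\,|v+P_s|\qquad\text{for all }v\in\U .
\]
\end{assumption}

By Lemma~\ref{l1} below, the numbers $|d_i(v)-u_i^*|$ add up to $|v+P_s|$. Thus $T$ bounds a weighted average of the $m_i$, and any positive $T\ge\max_i m_i$ is admissible, whatever the costs. For $J_i(u)=\frac12\alpha_iu^2$ on $\R$, any positive $T\ge(\sum_i m_i/\alpha_i)/(\sum_i1/\alpha_i)$ is admissible.

\begin{problem}\label{p1}
Given $T$, find all gains for which the PIAC command converges to the optimal dispatch from every initial history, for all actuators and costs satisfying Assumptions \ref{a1}--\ref{a3}.
\end{problem}

\begin{problem}\label{p2}
For these gains, find an explicit set of initial states from which the network returns to the nominal frequency.
\end{problem}

\subsection{A brief review of stability results}

\emph{PIAC and related control laws:} The multi-level extension of PIAC \cite{ML} also has a local stability theorem, and it does not treat delays. For distributed averaging control, exponential convergence is proved in \cite{Weit}, and sufficient conditions for robustness to delays are given in \cite{SDF}. Turbine-governor dynamics are handled by dissipativity conditions in \cite{Trip,Kasis}. A different controller in \cite{Li} is stable for all constant communication delays. Very general plants are allowed in \cite{SP1,SP2}, provided the gain is sufficiently small. These works do not give the largest admissible gain of PIAC.

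\emph{Linear delay equations:} The equation $\dot x=-k\,\mu*x$ is asymptotically stable if $k$ times the mean of $\mu$ is below $\pi/2$; see Krisztin \cite{Kr} and Bernard and Crauste \cite{BC}. This is the closest precedent of Theorem~\ref{thm1}, and it corresponds to quadratic costs without limits. For other costs it applies only to a linearization, which can be stable while large disturbances diverge (Section~\ref{s6}).

\emph{Nonlinear delay equations:} Yorke's theorem \cite{Yorke} applies to several nonlinearities, but requires bounded delays and $k\tau<3/2$, where $\tau$ is the \emph{largest} delay. Frequency-domain criteria can be exact for a single nonlinearity in a loop with an integrator and a delay \cite{Zhang}. In PIAC each unit has its own nonlinearity and its own kernel. We know of no earlier result that reaches $\pi/2$ for such equations.

\section{Power-imbalance allocation control}\label{s4}

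\begin{definition}[PIAC \cite{Xi}]
For a gain $k>0$, the control law is
\begin{equation}\label{piac}
\dot\eta=\sum_{i\in\V_D}D_i\omega_i,\qquad
u_s=-k\Big(\eta+\sum_{i\in\V_M}M_i\omega_i\Big),\qquad
u_i=d_i(u_s).
\end{equation}
\end{definition}

The initial data of the controller is a bounded continuous history $u_s(t)$, $t\le0$. Together with the initial frequencies, it fixes $\eta(0)$. We write
\[
\rho=\sup_{t\le0}|u_s(t)+P_s|,\qquad \varepsilon=1-\frac{2kT}{\pi}.
\]
If the system was at rest before a load step at $t=0$, then $\rho$ is the size of the total step.

Introduce $x=u_s+P_s$ and
\[
\varphi_i(v)=d_i(v-P_s)-u_i^*,\qquad \sigma=\sum_i\varphi_i .
\]
The function $\sigma$ is the projection onto the interval $\mathcal I=\U+P_s$, which has $0$ in its interior, and $\varphi_i=\varphi_i\circ\sigma$. Adding \eqref{swing} and \eqref{passive} over all nodes cancels the line flows. Hence \eqref{piac} gives $\dot u_s=-k(P_s+\sum_ip_i)$, that is,
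\begin{equation}\label{scalar}
\dot x(t)=-k\sum_i\int\varphi_i\big(x(t-s)\big)\,\mu_i(ds),\qquad t\ge0 .
\end{equation}
This cancellation is the design idea of \cite{Xi}. Equation \eqref{scalar} does not involve the state of the network. The next theorem solves Problem~\ref{p1}.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}[(a)]
\item If $kT<\pi/2$, then for every bounded continuous history, \eqref{scalar} has a unique solution on $[0,\infty)$. It satisfies $u_s(t)\to-P_s$ and $p_i(t)\to u_i^*$, and
\begin{equation}\label{bounds}
\sum_i\int_0^\infty(p_i-u_i^*)^2\,dt\le\frac{169\rho^2}{k\varepsilon^2},\qquad
\sup_{t\ge0}|\sigma(x(t))|\le\frac{17\rho}{\varepsilon}.
\end{equation}
\item If $kT<\pi/2$ and $\int e^{\gamma s}\mu_i(ds)<\infty$ for some $\gamma>0$ and all $i$, then these convergences are exponential.
\item If $kT\ge\pi/2$, then for any costs satisfying Assumption~\ref{a2} there are actuators satisfying Assumptions \ref{a1} and \ref{a3} for which \eqref{scalar} has nonzero periodic solutions of arbitrarily small amplitude.
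\end{enumerate}
\end{theorem}

The proof uses three lemmas. Lemma~\ref{l1} is standard and shows that the dispatch is monotone. Lemma~\ref{l2} is the main new inequality. Lemma~\ref{l3} turns it into a bound on the loop gain. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\R)$.

\begin{lemma}\label{l1}
Each $\varphi_i$ is nondecreasing and $1$-Lipschitz, with $\varphi_i(0)=0$. Moreover $\sum_im_i|\varphi_i(v)|\le T|\sigma(v)|$ for all $v\in\R$.
\end{lemma}

\begin{proof}
Let $v<v'$ in $\U$, and put $a_i=d_i(v)$, $b_i=d_i(v')$. Suppose that $a_i>b_i$ for some $i$. Then $a_j<b_j$ for some $j$. For small $\delta>0$, replace $(a_i,a_j)$ by $(a_i-\delta,a_j+\delta)$ and $(b_i,b_j)$ by $(b_i+\delta,b_j-\delta)$. Both allocations stay feasible, and by strict convexity the sum of their costs decreases. This contradicts optimality, so each $\varphi_i$ is nondecreasing. Their sum $\sigma$ is $1$-Lipschitz, hence so is each of them. The last claim restates Assumption~\ref{a3}.
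\end{proof}

\begin{lemma}\label{l2}
Suppose $T=\pi/2$. Let $y\in H^1(\R)$ take values in $\mathcal I$, and let $q=\sum_i\mu_i*\varphi_i(y)$. Then
\begin{equation}\label{key}
\frac T2\big(\|y\|-\|\dot y\|\big)^2\le\ip{y}{q}+T\ip{\dot y}{\dot y+q}.
\end{equation}
\end{lemma}

\begin{proof}
Put $X=\|y\|$, $Y=\|\dot y\|$ and $f_i=\varphi_i(y)\in H^1(\R)$, so that $\sum_if_i=y$. The increments of the $f_i$ have the sign of the increment of $y$ and add up to it. Hence $\dot f_i=a_i(t)\dot y$ almost everywhere, with $a_i\ge0$ and $\sum_ia_i=1$. Also
\begin{equation}\label{null}
\ip{y}{\dot f_i}=-\ip{\dot y}{f_i}=0,
\end{equation}
because $\dot yf_i$ is the derivative of $\int_0^{y(t)}\varphi_i(v)\,dv$, and $y(t)\to0$ as $t\to\pm\infty$. Define
\[
R_i(r)=\ip{y(\cdot+r)}{f_i},\qquad A(r)=\sum_iR_i(r)=\ip{y(\cdot+r)}{y}.
\]
These functions are $C^2$ and bounded together with their derivatives
\[
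R_i'(r)=\ip{\dot y(\cdot+r)}{f_i},\qquad R_i''(r)=-\ip{\dot y(\cdot+r)}{\dot f_i}.
\]

First, we compare each kernel with the pure delay $T$. For $s\le T$, Taylor's formula gives
\[
R_i(T)-R_i(s)-TR_i'(s)=\int_s^T(T-r)R_i''(r)\,dr-sR_i'(s).
\]
For $s>T$, the left side equals $-TR_i'(s)-\int_T^sR_i'(r)\,dr$. Define the nonnegative measure
\[
\nu_i(ds)=\min(s,T)\,\mu_i(ds)+\mathbf 1_{\{s>T\}}\,(1-F_i(s))\,ds .
\]
Its mass is $\int[\min(s,T)+(s-T)_+]\,\mu_i(ds)=m_i$. Integrating the two identities against $\mu_i$ and summing over $i$ yields
\begin{equation}\label{ident}
A(T)-\ip{y}{q}-T\ip{\dot y}{q}=Q-\ip{\dot y}{z},
\end{equation}
where
\[
Q=\sum_i\int_0^T(T-r)F_i(r)R_i''(r)\,dr,\qquad z=\sum_i\nu_i*f_i .
\]
By Lemma~\ref{lA} in the Appendix and Lemma~\ref{l1},
\begin{equation}\label{zbound}
\|z\|\le\Big\|\sum_im_if_i\Big\|\le TX .
\end{equation}

Second, we bound $Q$ by an expression that involves neither the costs nor the kernels. By \eqref{null}, for $0<r<T$,
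\[
\sum_iF_i(r)R_i''(r)=-\int_\R a(t,r)\,\dot y(t)\big[\dot y(t+r)+y(t)\sin r\big]\,dt,
\]
where $a(t,r)=\sum_iF_i(r)a_i(t)\in[0,1]$. For real $b,c$, for $a\in[0,1]$ and for $\beta>0$, we have $-abc\le(c-\beta b)^2/(4\beta)$. Taking $\beta=\cos r$ gives
\[
Q\le\int_0^T\frac{T-r}{4\cos r}\,\|h_r\|^2\,dr,\qquad
h_r=\dot y(\cdot+r)+y\sin r-\dot y\cos r .
\]
The weight is bounded because $T=\pi/2$. Since $\ip{y}{\dot y}=0$,
\[
\|h_r\|^2=(1+\cos^2r)Y^2+X^2\sin^2r+2A'(r)\sin r+2A''(r)\cos r .
\]
Let $g(r)=(T-r)\tan r=(T-r)\cot(T-r)$. This function is smooth and increasing on $[0,T]$, with $g(0)=0$ and $g(T)=1$. As $A(0)=X^2$ and $A'(0)=0$,
\[
\int_0^T(T-r)A''\,dr=A(T)-X^2,\qquad \int_0^TgA'\,dr=A(T)-\int_0^Tg'A\,dr .
\]
Therefore
\begin{equation}\label{Q1}
Q\le A(T)-\frac{X^2}2-\frac12\int_0^Tg'A\,dr
+\int_0^T\frac{T-r}{4\cos r}\big[(1+\cos^2r)Y^2+X^2\sin^2r\big]\,dr .
\end{equation}

Third, we bound $A$ from below. Fix $r\in(0,\pi/2]$. On $v>0$, the function $\cos v+v^2\sin r/(2r)$ has the derivative $v\big(\frac{\sin r}{r}-\frac{\sin v}{v}\big)$. This is negative for $v<r$ and positive for $v>r$, since $\frac{\sin v}{v}$ decreases on $(0,\pi]$ and is below $\frac1\pi<\frac{\sin r}{r}$ afterwards. The minimum is thus at $v=r$, which means that
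\[
\cos(\zeta r)\ge\cos r-\tfrac12r\sin r\,(\zeta^2-1)\qquad\text{for all }\zeta\in\R .
\]
By Plancherel's theorem, $A(r)\ge X^2\cos r-\frac12r\sin r\,(Y^2-X^2)$. Since $g'\ge0$, we may insert this in \eqref{Q1}. We obtain $Q\le A(T)+c_1X^2+c_2Y^2$, where
\begin{align*}
c_2&=\frac14\int_0^T(T-r)\frac{1+\cos^2r}{\cos r}\,dr+\frac14\int_0^Tg'(r)\,r\sin r\,dr,\\
c_1+c_2&=\frac12\int_0^T\frac{T-r}{\cos r}\,dr-\frac12-\frac12\int_0^Tg'(r)\cos r\,dr .
\end{align*}
Integrating the terms with $g'$ by parts, and using $2\cos r-r\sin r=(r\sin r)''$, we find
\begin{align*}
c_2&=\frac T4+\frac14\int_0^T(T-r)(2\cos r-r\sin r)\,dr=\frac T2,\\
c_1+c_2&=\frac12\int_0^T(T-r)\cos r\,dr-\frac12=0 .
\end{align*}
Hence $Q\le A(T)+\frac T2(Y^2-X^2)$.

Finally, this bound together with \eqref{ident} and \eqref{zbound} gives
\[
\tfrac T2(X^2-Y^2)-TXY\le\ip{y}{q}+T\ip{\dot y}{q}.
\]
Adding $TY^2$ to both sides proves \eqref{key}.
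\end{proof}

The continuation step in the next proof is the homotopy argument of Megretski and Rantzer \cite{MR}. The orthogonality \eqref{null} is the one that underlies Popov's criterion.

\begin{lemma}\label{l3}
Let $kT<\pi/2$, and let $e\in L^2(\R)$ vanish before some time $t_0$. Let $x$ be the solution of
\begin{equation}\label{forced}
\dot x=-kq+e,\qquad q=\sum_i\mu_i*\varphi_i(x),
\end{equation}
that vanishes before $t_0$. Then $x(t)\to0$, and $y=\sigma(x)$ satisfies
\[
\|y\|\le\frac{3\|e\|}{k\varepsilon},\qquad \|\dot y\|\le k\|y\|+\|e\| .
\]
\end{lemma}

\begin{proof}
The right side of \eqref{forced} is causal and globally Lipschitz in the supremum norm, so the solution exists for all time and is unique. The claims are invariant under a change of the unit of time. We may therefore assume $T=\pi/2$, and then $k=1-\varepsilon$. Consider \eqref{forced} with any gain $\kappa\in(0,k]$ in place of $k$. Let $\|\cdot\|_t$ be the norm of $L^2(-\infty,t)$. Lemma~\ref{lA}, applied to the truncation of $y$ at time $t$, gives $\|q\|_t\le\|y\|_t$.

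First, we prove the claims under the hypothesis $y\in L^2$. In that case $\|\dot y\|\le\|\dot x\|\le\kappa\|y\|+\|e\|$, so $y\in H^1(\R)$ and $y(t)\to0$. Since $0$ is interior to $\mathcal I$, also $x(t)\to0$, and hence $\ip{y}{\dot x}=0$. Moreover $\dot x\dot y\ge\dot y^2$ almost everywhere. Put $X=\|y\|$, $Y=\|\dot y\|$ and $E=\|e\|/\kappa$. Substituting $q=(e-\dot x)/\kappa$ in \eqref{key} gives
\[
L^2:=\tfrac12(X-Y)^2+\Big(\frac1\kappa-1\Big)Y^2\le E\Big(\frac2\pi X+Y\Big),
\]
where we take $L\ge0$. We have $Y\le L/\sqrt\varepsilon$. By the Cauchy--Schwarz inequality,
\[
X\le|X-Y|+Y\le L\sqrt{2+\kappa/(1-\kappa)}\le L\sqrt{2/\varepsilon}.
\]
It follows that $L\le(2\sqrt2/\pi+1)E/\sqrt\varepsilon$, and so
\begin{equation}\label{apriori}
\|y\|\le\Big(\frac4\pi+\sqrt2\Big)\frac E\varepsilon\le\frac{3\|e\|}{\kappa\varepsilon}.
\end{equation}

Second, we show that $y\in L^2$ when the gain is small. Let $m=\sum_im_i$ and $f_i=\varphi_i(x)$. Minkowski's inequality gives $\|f_i-\mu_i*f_i\|_t\le m_i\|\dot f_i\|_t\le m_i\|\dot x\|_t$. Thus $\|y-q\|_t\le m(\kappa\|y\|_t+\|e\|)$. In addition,
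\[
\int_{-\infty}^ty\,(e-\kappa q)\,dt'=\int_0^{x(t)}\sigma(v)\,dv\ge0 .
\]
Together these give
\[
\kappa\|y\|_t\le\|e\|+\kappa\|y-q\|_t\le(1+\kappa m)\|e\|+\kappa^2m\|y\|_t .
\]
So if $\kappa_0\in(0,k]$ satisfies $\kappa_0m<1$, then at the gain $\kappa_0$ we have $y\in L^2$ for every $e$.

Finally, let $C=3/(\kappa_0\varepsilon)$. Suppose that $y\in L^2$ for every $e$ at some gain $\kappa\in[\kappa_0,k)$. Let $\kappa'\in(\kappa,k]$ with $C(\kappa'-\kappa)\le\frac12$. A solution at the gain $\kappa'$ is a solution at the gain $\kappa$ with the input $e-(\kappa'-\kappa)q$. Setting this input to zero after time $t$ does not change the solution before $t$. Hence \eqref{apriori} gives $\|y\|_t\le C\|e\|+\frac12\|y\|_t$ for all $t$, and $y\in L^2$ at the gain $\kappa'$. Finitely many such steps lead from $\kappa_0$ to $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) Existence and uniqueness follow from the global Lipschitz property. To apply Lemma~\ref{l3}, replace the history by a ramp:
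\[
\tilde x(t)=x(0)(1+kt)_+\quad(t<0),\qquad \tilde x(t)=x(t)\quad(t\ge0).
\]
Then $\tilde x$ solves \eqref{forced} with an input $e$ that vanishes before $-1/k$. On $(-1/k,0)$ we have $|e|\le2k|x(0)|$. For $t>0$,
\begin{equation}\label{edef}
e(t)=k\sum_ie_i(t),\qquad
e_i(t)=\int_{(t,\infty)}\big[\varphi_i(\tilde x(t-s))-\varphi_i(x(t-s))\big]\,\mu_i(ds).
\end{equation}
Let $b_i=\varphi_i(\rho)-\varphi_i(-\rho)$. Then $|e_i|\le b_i(1-F_i)$, and Lemma~\ref{l1} gives $\sum_ib_i\le2\rho$ and $\sum_im_ib_i\le2T\rho$. Since $\int_0^\infty(1-F_i)^2dt\le m_i$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{ei}
\sum_i\|e_i\|_{L^2(0,\infty)}\le\sum_ib_i\sqrt{m_i}\le2\rho\sqrt T\le3\rho/\sqrt k .
\end{equation}
Consequently $\|e\|^2\le4k\rho^2(1+kT)\le(3.25)^2k\rho^2$. By Lemma~\ref{l3}, $x(t)\to0$, and $\tilde y=\sigma(\tilde x)$ satisfies
\[
\|\tilde y\|\le\frac{10\rho}{\varepsilon\sqrt k},\qquad \|\dot{\tilde y}\|\le\frac{14\rho\sqrt k}{\varepsilon}.
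\]
The second bound in \eqref{bounds} follows from $\tilde y(t)^2\le2\|\tilde y\|\|\dot{\tilde y}\|$.

For $t>0$ we have $p_i-u_i^*=\mu_i*\varphi_i(x)=\mu_i*\varphi_i(\tilde x)-e_i$. The numbers $\varphi_i(v)$ share one sign, so $\sum_i\|\varphi_i(\tilde x)\|^2\le\|\tilde y\|^2$. With \eqref{ei}, this gives
\[
\Big(\sum_i\|p_i-u_i^*\|_{L^2(0,\infty)}^2\Big)^{1/2}\le\frac{13\rho}{\varepsilon\sqrt k},
\]
which is the first bound in \eqref{bounds}. Dominated convergence gives $p_i(t)\to u_i^*$.

(b) We use an integral argument in the manner of Datko \cite{Datko}. Let
\[
Z(t)=x(t)^2+\int_0^\infty e^{-\gamma s}x(t-s)^2\,ds,
\]
and choose $t_*\ge0$ such that $\sigma(x(t))=x(t)$ for $t\ge t_*$. Repeat the construction of (a) with any $t_1\ge t_*$ as the initial time. Below, $C$ denotes constants independent of $t_1$.

We have $\|x\|_{L^2(t_1-s,t_1)}\le e^{\gamma s/2}Z(t_1)^{1/2}$, and the ramp has norm at most $|x(t_1)|/\sqrt k$. Minkowski's inequality in \eqref{edef} and the exponential moments then give $\|e\|^2\le CZ(t_1)$. By Lemma~\ref{l3},
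\[
\int_{t_1}^\infty x^2\,dt+\sup_{t\ge t_1}x(t)^2\le CZ(t_1).
\]
Put $G(t)=\int_t^\infty Z(t')\,dt'$. Fubini's theorem gives
\[
G(t_1)\le\Big(1+\frac1\gamma\Big)\int_{t_1}^\infty x^2\,dt+\frac{Z(t_1)}\gamma\le CZ(t_1)=-C\dot G(t_1).
\]
Hence $G$ decays exponentially. Averaging $x(t)^2\le CZ(t_1)$ over $t_1\in[t-1,t]$ gives $x(t)^2\le CG(t-1)$ for $t\ge t_*+1$. So $|x(t)|\le Ce^{-\beta t}$ on all of $\R$, for some $\beta\in(0,\gamma]$. Then also $|p_i(t)-u_i^*|\le Ce^{-\beta t}\int e^{\beta s}\mu_i(ds)$.

(c) Give every unit the dead time $\pi/(2k)\le T$. While $x$ stays in $\mathcal I$, equation \eqref{scalar} reads $\dot x(t)=-kx(t-\pi/(2k))$. It is solved by $x(t)=\rho\cos kt$ for every small $\rho>0$.
\end{proof}

\section{Stability analysis of PIAC}\label{s5}

Let $\Theta=\{\theta\in\R^{\V}:|\theta_{ij}|<\pi/2\text{ for all }(i,j)\in\mathcal E\}$. As in \cite{Xi}, we assume that the optimal power flow is secure.

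\begin{assumption}\label{a4}
There is $\theta^*\in\Theta$ with $P_i+u_i^*=\sum_jB_{ij}\sin\theta_{ij}^*$ for all $i\in\V$.
\end{assumption}

We use the classical energy function and a lower bound for it on the boundary of $\Theta$ (compare \cite{Xi,Vu}):
\begin{align*}
V&=\frac12\sum_{i\in\V_M}M_i\omega_i^2+\sum_{(i,j)\in\mathcal E}B_{ij}\big[\cos\theta_{ij}^*-\cos\theta_{ij}-(\theta_{ij}-\theta_{ij}^*)\sin\theta_{ij}^*\big],\\
c^*&=\min_{(i,j)\in\mathcal E}B_{ij}\Big[\cos\theta_{ij}^*-\Big(\frac\pi2-|\theta_{ij}^*|\Big)\sin|\theta_{ij}^*|\Big].
\end{align*}
Each line is counted once. Each bracket in $V$ is strictly convex on $[-\pi/2,\pi/2]$, with minimum $0$ at $\theta_{ij}^*$. The bracket in $c^*$ is the smaller of its two endpoint values. Hence $c^*>0$, $V\ge0$ on $\Theta$, and $V\ge c^*$ on the boundary of $\Theta$. Finally, put
\[
\Gamma=\sum_i\frac1{4D_i}\int_0^\infty(p_i-u_i^*)^2\,dt,\qquad D_{\min}=\min_{i\in\V_K}D_i .
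\]
The number $\Gamma$ is determined by the history of the controller through \eqref{scalar}. The next theorem solves Problem~\ref{p2}.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $kT<\pi/2$. Then the closed loop \eqref{model}, \eqref{piac} has the following properties.
\begin{enumerate}[(a)]
\item Up to a common rotation of the angles, its only synchronous state in $\Theta$ is $\theta=\theta^*$, $\omega=0$, $\eta=P_s/k$, $p_i=u_i^*$.
\item Let $\theta(0)\in\Theta$ satisfy \eqref{passive}, and let $V(0)+\Gamma<c^*$. This holds in particular if
\begin{equation}\label{domain}
V(0)+\frac{43\,\rho^2}{k\,D_{\min}\,(1-2kT/\pi)^2}<c^* .
\end{equation}
Then the solution exists and is unique for all $t\ge0$, stays in $\Theta$, and satisfies $V(t)\le V(0)+\Gamma$. Moreover $\theta_{ij}\to\theta_{ij}^*$, $\omega_i\to0$, $\eta\to P_s/k$ and $p_i\to u_i^*$.
\item The synchronous state is asymptotically stable, where the distance of the controller history from equilibrium is measured by $\rho$. If $\int e^{\gamma s}\mu_i(ds)<\infty$ for some $\gamma>0$ and all $i$, the convergence in (b) is exponential.
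\end{enumerate}
If instead $kT\ge\pi/2$, then for every network and all costs satisfying Assumptions \ref{a2} and \ref{a4}, there are actuators satisfying Assumptions \ref{a1} and \ref{a3} for which this state is not asymptotically stable.
\end{theorem}

Condition \eqref{domain} depends on the costs and the actuators only through $\theta^*$ and $T$. The small cross term used in the proof is a standard device; see \cite{Weit} for its use in frequency control.

\begin{proof}
Put $w_i=p_i-u_i^*$ and $g_i(\theta)=\sum_jB_{ij}(\sin\theta_{ij}-\sin\theta_{ij}^*)$. Equations \eqref{swing} and \eqref{passive} become
\begin{equation}\label{dev}
M_i\dot\omega_i+D_i\omega_i=-g_i+w_i\quad(i\in\V_D),\qquad g_i=0\quad(i\in\V_P).
\end{equation}
For $\theta\in\Theta$ and any $c\in\R$,
\begin{equation}\label{mono}
\sum_{i\in\V}(\theta_i-\theta_i^*-c)\,g_i=\sum_{(i,j)\in\mathcal E}B_{ij}(\theta_{ij}-\theta_{ij}^*)(\sin\theta_{ij}-\sin\theta_{ij}^*),
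\end{equation}
and every term on the right is positive unless $\theta_{ij}=\theta_{ij}^*$.

(a) In a synchronous state $x$ is constant and all frequencies are equal. Equation \eqref{scalar} forces $\sigma(x)=0$, so $x=0$ and $w=0$. Summing \eqref{dev} shows that the common frequency is zero. Then $g=0$, and \eqref{mono} gives $\theta_{ij}=\theta_{ij}^*$ on every line. The value of $\eta$ follows from \eqref{piac}.

(b) By \eqref{bounds}, $\Gamma\le43\rho^2/(kD_{\min}\varepsilon^2)$, so \eqref{domain} is sufficient.

First, we construct the solution. Solve \eqref{scalar}, which gives continuous functions $p_i$ on $[0,\infty)$, and insert them in \eqref{model}. In $\Theta$, the Jacobian of $(g_i)_{i\in\V_P}$ with respect to the passive angles is a proper principal submatrix of the Laplacian of a connected graph with positive weights. It is therefore positive definite. So \eqref{model} is locally an ordinary differential equation, and it has a unique maximal solution in $\Theta$. Summing the network equations shows that $\eta=-u_s/k-\sum_{i\in\V_M}M_i\omega_i$ satisfies \eqref{piac}. Conversely, every solution of the closed loop satisfies \eqref{scalar}, which gives uniqueness.

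Second, we show that the solution is global. By \eqref{dev}, the passive nodes do not contribute to $\dot V$, and
\begin{equation}\label{Vdot}
\dot V=-\sum_{i\in\V_D}D_i\omega_i^2+\sum_i\omega_iw_i\le\sum_i\frac{w_i^2}{4D_i}.
\end{equation}
Hence $V(t)\le V(0)+\Gamma<c^*$. The line angles thus stay in a compact subinterval of $(-\pi/2,\pi/2)$, and the machine frequencies stay bounded. The solution therefore exists for all $t\ge0$.

Finally, we prove convergence. Let $\xi_i=\theta_i-\theta_i^*-c(t)$ for $i\in\V$, with $c(t)$ chosen so that $\sum_{i\in\V_D}D_i\xi_i=0$. Then $\dot c=\bar\omega$, the average of the $\omega_i$ with the weights $D_i$. Define
\[
H=\sum_{i\in\V_D}\big(M_i\omega_i\xi_i+\tfrac12D_i\xi_i^2\big).
\]
By \eqref{dev},
\[
\dot H=-\sum_{i\in\V}\xi_ig_i+\sum_i\xi_iw_i+\sum_{i\in\V_M}M_i\omega_i(\omega_i-\bar\omega).
\]
The graph is connected and the line angles stay away from $\pm\pi/2$. So the expression \eqref{mono} and the potential part of $V$ both lie between positive multiples of $|\xi|^2$. Young's inequality gives constants $a,C>0$ with
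\[
\dot V\le-a|\omega|^2+C|w|^2,\qquad \dot H\le-a|\xi|^2+C|\omega|^2+C|w|^2 .
\]
For small $\delta>0$, the function $V_\delta=V+\delta H$ lies between positive multiples of $|\xi|^2+\sum_{i\in\V_M}\omega_i^2$, and
\begin{equation}\label{iss}
\dot V_\delta\le-a'V_\delta+C'|w|^2
\end{equation}
for some $a',C'>0$. Since $w\in L^2(0,\infty)$ by Theorem~\ref{thm1}, we get $V_\delta\to0$. For $i\in\V_F$ we have $\omega_i=(w_i-g_i)/D_i\to0$. The limit of $\eta$ follows from \eqref{piac}.

(c) If $\rho$ is small, then \eqref{bounds} keeps $\sigma(x)$ in the interior of $\mathcal I$, so $x=\sigma(x)$. Hence $|x|$ and all $|w_i|$ are at most $17\rho/\varepsilon$. Together with $V(t)\le V(0)+43\rho^2/(kD_{\min}\varepsilon^2)$, this proves stability, and (b) gives attractivity. Under the moment condition, $w$ decays exponentially by Theorem~\ref{thm1}(b). By \eqref{iss} so does $V_\delta$, and then so do the remaining deviations.

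For the last statement, take the actuators and the history $x(t)=\rho\cos kt$ from Theorem~\ref{thm1}(c), with $\theta(0)=\theta^*$ and zero machine frequencies. These initial data are arbitrarily close to the synchronous state, but $u_s$ does not converge.
\end{proof}

\begin{remark}
For ideal actuators any $T>0$ is admissible, so every gain is allowed and \cite[Theorem 2]{Xi} follows. If there are also no capacity limits, then $x(t)=x(0)e^{-kt}$ and $\Gamma\le x(0)^2/(8kD_{\min})$. In the original setting of \cite{Xi}, exponential convergence thus holds whenever $\theta(0)\in\Theta$ satisfies \eqref{passive} and
\[
V(0)+\frac{(u_s(0)+P_s)^2}{8kD_{\min}}<c^* .
\]
\end{remark}

\begin{remark}
In the multi-area version of PIAC \cite{Xi}, area $A_r$ adds its export deviation $P_{ex}-P_{ex}^*$ to $\dot\eta_r$. Summing \eqref{model} over the area gives \eqref{scalar}, with $\sum_{i\in A_r}P_i-P_{ex}^*$ in place of $P_s$. Suppose that Assumptions \ref{a1}--\ref{a3} and $k_rT_r<\pi/2$ hold in each area, and that Assumption~\ref{a4} holds for the resulting inputs $u_i^*$. Then Theorem~\ref{thm1} applies in each area, and the proof of Theorem~\ref{thm2}(b),(c) carries over with $\Gamma$ summed over the areas.
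\end{remark}

\section{Examples of the closed-loop system}\label{s6}

Both examples are analytical; we report no simulations.

\subsection{A steam unit and a battery}

Consider a steam unit with a dead time, a governor, a steam chest and a reheater, with the illustrative transfer function
\[
\frac{e^{-2s}}{(1+0.2s)(1+0.3s)}\Big(0.3+\frac{0.7}{1+7s}\Big).
\]
It satisfies Assumption~\ref{a1} with $m_1=2+0.2+0.3+0.7\cdot7=7.4$ seconds. Let the battery be a first-order lag with $m_2=0.2$ seconds. Theorem~\ref{thm1} gives global exponential convergence of the dispatch for $k\le0.21\,\mathrm{s}^{-1}$, for all costs and limits satisfying Assumption~\ref{a2}. For equal quadratic costs without limits we may take $T=3.8$ seconds, which allows $k\le0.41\,\mathrm{s}^{-1}$. Yorke's criterion does not apply, because the kernels have unbounded support.

\subsection{Linearization does not give the gain bound}

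Let $P_s=0$. Unit 1 is ideal, with $J_1(u)=u^2/2$ on $[-c,c]$. Unit 2 has the dead time $\tau$, with $J_2(u)=c|u|+u^2/2$ on $\R$. Then $\varphi_1$ is the projection onto $[-c,c]$ and $\varphi_2(v)=v-\varphi_1(v)$. The smallest admissible $T$ is $\tau$.

Near the equilibrium, \eqref{scalar} is $\dot x=-kx$, which is stable for every gain. Globally it reads
\[
\dot x(t)=-kx(t-\tau)+b(t),\qquad b(t)=k\big[\varphi_1(x(t-\tau))-\varphi_1(x(t))\big],
\]
and $|b|\le2kc$. For $k\tau<\pi/2$, all solutions converge by Theorem~\ref{thm1}. For $k\tau>\pi/2$, it is classical that $\lambda+ke^{-\lambda\tau}=0$ has a root with $\operatorname{Re}\lambda>0$. The function
\[
\psi(t)=x(t)-k\int_{t-\tau}^te^{\lambda(t-\tau-s)}x(s)\,ds
\]
satisfies $\dot\psi=\lambda\psi+b$. A load step gives the constant history $x=\rho$, for which $\psi(0)=-k\rho/\lambda$. If $\rho>2c|\lambda|/\operatorname{Re}\lambda$, then $|\psi(0)|>2kc/\operatorname{Re}\lambda$, so $\psi$ and hence $x$ are unbounded. In this example the global threshold is exactly the one in Theorem~\ref{thm1}, and the linearization gives no sign of it.

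\section{Conclusion}\label{s7}

For lossless networks with monotone linear actuators and strictly convex costs, $kT<\pi/2$ is the exact condition under which the PIAC dispatch converges globally for all units with weighted mean response time at most $T$. Under the same condition, a network with a secure optimal power flow returns to the nominal frequency from the domain \eqref{domain}.

The constant $\pi/2$ is sharp over this class, although a particular set of actuators may tolerate a higher gain. The domain \eqref{domain} is an inner estimate, and its constant has not been optimized. The analysis does not cover line losses, time-varying delays, unequal delays in the measurements, or errors in $M_i$ and $D_i$. It also excludes droop acting through the turbine, and actuators with an inverse response such as hydro turbines.

\appendix
\section{Preliminaries on rearrangements}

The following lemma is a form of the Hardy--Littlewood rearrangement inequality \cite{HLP}. The same idea underlies the multipliers of Zames and Falb \cite{ZF}.

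\begin{lemma}\label{lA}
Let $y\in L^2(\R)$, and let $f_i=\varphi_i(y)$ for finitely many nondecreasing Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$. Let $\nu_i$ be nonnegative measures on $\R$ with finite masses $n_i$. Then
\[
\Big\|\sum_i\nu_i*f_i\Big\|\le\Big\|\sum_in_if_i\Big\| .
\]
\end{lemma}

\begin{proof}
After expanding both squares, it suffices to show that $\ip{f_i(\cdot-a)}{f_j(\cdot-b)}\le\ip{f_i}{f_j}$ for all $a,b\in\R$. Split $f_i$ and $f_j$ into positive and negative parts. The mixed products contribute a nonpositive amount on the left and zero on the right.

For $\alpha,\beta>0$, the sets $\{f_i>\alpha\}$ and $\{f_j>\beta\}$ are nested, since both are superlevel sets of $y$. Their intersection has the smaller of their two measures, and no translation can make it larger. Integrating over $\alpha$ and $\beta$ proves the inequality for the positive parts. The negative parts are treated in the same way.
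\end{proof}

\end{document}
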